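# The Cost of Random Interactions in Tabular Fixed-Dataset Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study datasets in which $M$ trajectories' worth of transitions from a deterministic optimal expert are mixed, without labels, into any number of random interactions. The environment is a finite-horizon MDP with $S$ states and total reward at most one, and transitions are sampled independently. We first show that every algorithm which works backward through the data, as pessimistic dynamic programming does, can suffer suboptimality of order $\sqrt{S/(M\log M)}$. This holds even if it knows $M$ and knows that the random policy is uniform. We then show that much less is achievable. Suppose the random policy is an unknown member of a known class of $K$ policies, whose action probabilities are bounded away from one. The amount of random data, its state distribution and $M$ may all be unknown. An algorithm based on linear programming attains $\tilde O(S/M)+O(\sqrt{\log(2K)/M})$ at any fixed confidence level. For $S\le M$ and $2\le K\le 2^S$, lower bounds match both terms in the worst case over classes, up to a logarithm in the first. The square-root term is therefore set by the complexity of the policies that contaminate the data, and does not depend on the number of states.

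## 1 Introduction

In *fixed-dataset policy optimization* (FDPO), an agent must choose a policy from logged transitions alone. Buckman, Gelada and Bellemare (2021) analyze algorithms that subtract an uncertainty penalty from each Bellman update. They illustrate the benefit with a thought experiment (their Section 5.1). Start from a few expert demonstrations and add many interactions from a random policy. Imitation breaks down, but an uncertainty-aware algorithm is expected to keep behaving much like the expert.

We ask how much the added data costs, and how much it has to cost. On clean expert data, imitation has suboptimality of order $S/M$ (Rajaraman et al., 2020). On the mixed data, the best guarantees we know of come from single-policy coverage. They have order $\sqrt{S/M}$, up to logarithms and horizon factors, and cannot be improved if coverage is all that is assumed (Rashidinejad et al., 2021; Xie et al., 2021; Li et al., 2024).

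Our first result shows that no better Bellman penalty can close this gap. Call an algorithm *backward* if its decisions at each time step use only data from that step onward. Every backward algorithm has suboptimality $\tilde\Omega(\sqrt{S/M})$ on some mixture of an optimal expert and the uniform policy.

Our second result shows that other algorithms do far better, even when the distribution of the random data is unknown. We assume that the random actions come from one of $K$ known policies, none of them close to deterministic at any state. The states at which they were taken are arbitrary. Under this assumption, the number of expert trajectories needed for accuracy $\epsilon$ is

$$\tilde O\!\left(\frac{S}{\epsilon}+\frac{\log 2K}{\epsilon^2}\right),$$

where backward algorithms need $\tilde\Omega(S/\epsilon^2)$. The expert may be any deterministic optimal policy, and the MDP may be any layered finite-horizon MDP with total reward at most one. The bound does not depend on the horizon or on the amount of random data.

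Finally, we show that both terms are necessary in the worst case. The $\epsilon^{-2}$ term survives even when $K=1$, as long as $M$ is unknown.

Proofs are in Appendix A, and earlier work is discussed in Appendix B.

## 2 How Counts Impact Regret

This section is informal. A pessimistic algorithm uses the count $n(z)$ of a state-action pair $z$ to measure the error $e(z)$ of its Bellman update, which is about $n(z)^{-1/2}$. The count also carries information about where the expert went.

Suppose we could subtract the random interactions from the counts. The remainder $m(z)$ would estimate the number of expert visits to within about $n(z)^{1/2}$. The error in evaluating a visitation vector $y$ then splits as

$$\langle y,e\rangle=\underbrace{\langle y-m/M,\;e\rangle}_{\text{(A)}}+\underbrace{\langle m/M,\;e\rangle}_{\text{(B)}}.$$

Restrict attention to those $y$ that agree with $m/M$ within its noise. Each state contributes about $n^{1/2}M^{-1}\cdot n^{-1/2}=1/M$ to (A), so the count cancels. More random data hides the expert, but it improves our knowledge of the environment by the same factor.

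Term (B) does not depend on $y$. It is a single weighted average of independent errors, of size $M^{-1/2}$. If there are $K$ plausible ways to do the subtraction, we have $K$ such averages to control, at a cost of $\sqrt{\log K/M}$.

To compare $y$ with $m/M$ at a state, we must know how often that state is reached. This depends on *earlier* transitions, which a backward algorithm never consults.

## 3 FDPO Background

**Environment.** We use the finite-horizon version of FDPO. There are $S$ states, partitioned into layers $1,\dots,H$, and $A\ge2$ actions. An episode starts in layer 1 from a known distribution $\rho$, moves one layer per step, and ends in a terminal state $\bot$. All functions of the state vanish at $\bot$. The kernel $P$ and the reward distributions, with means $r$, are unknown. Rewards are nonnegative and sum to at most one along every possible path from every state.

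Policies are Markov. We write $d^\pi(s,a)$ for the probability that $\pi$ visits $(s,a)$. Let $V^*,Q^*$ be the optimal values, $J^*=\mathbb E_\rho[V^*]$, and $g(s,a)=V^*(s)-Q^*(s,a)$. Then

$$\mathrm{SubOpt}(\pi):=J^*-\mathbb E_\rho[V^\pi]=\langle d^\pi,g\rangle .$$

**Dataset.** As in Buckman et al., the dataset consists of $N$ independent transitions. Each is generated by drawing $(s,a)\sim\Phi$ and then sampling a reward and a next state. We assume that the expected counts have the form

$$\lambda(s,a):=N\Phi(s,a)=M\,d^{\pi_E}(s,a)+\psi(s)\,\nu(a\mid s).\tag{1}$$

Here $\pi_E$ is a deterministic expert, $M$ is a positive integer, and $\psi\ge0$ is arbitrary. The random policy $\nu$ belongs to a class $\mathcal P$ of size $K$. Every member of $\mathcal P$ has all action probabilities at most $1-\zeta$, for some $\zeta>0$.

The learner knows $\mathcal P$ and $\zeta$. It does not know $\pi_E$, $M$, $\psi$ or $\nu$. When the second term of (1) equals $R\,d^\nu$, we say that the data contains $R$ trajectories of $\nu$. In that case $N=H(M+R)$.

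**Empirical model.** We write $n(s,a)$ for the counts, $n(s)=\sum_a n(s,a)$, and $\hat r,\hat P$ for the empirical rewards and transitions. An unobserved pair has $\hat r=0$ and moves to $\bot$. Throughout, $C$ denotes an absolute constant that may change between occurrences.

## 4 Backward Algorithms

**Definition 1.** An algorithm is *backward* if, for every $h$, its policy on layer $h$ is a function only of the following: the transitions that start in layers $h,\dots,H$, independent randomness, and quantities known in advance.

This covers imitation of the empirical policy. It covers the naïve and proximal families of Buckman et al., and their uncertainty-aware family with the penalties of their Appendices B.1 and B.2, when these are solved by state-wise greedy dynamic programming. It also allows any pessimism hyperparameter, Bernstein penalties, and penalties of either sign computed from the current and later layers.

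**Theorem 1 (Backward FDPO lower bound).** *Let $G,m\ge1$ be integers and $M=Gm$. There is a family of MDPs with two actions, horizon $H=\lceil\log_2(18m)\rceil+2$ and $S\le2GH$ states, with the following property. Let the data contain $M$ trajectories of an optimal expert and $R=16Gm^2$ trajectories of the uniform policy. Every backward algorithm, even one that is told $M$, $R$ and $\nu$, satisfies*

$$\mathrm{SubOpt}\ \ge\ \frac1{512}\sqrt{\frac GM}\ \ge\ \frac1{512}\sqrt{\frac{S}{2HM}}$$

*with probability at least $1/7$ on some member of the family.*

*Proof.* See Appendix A.6. ∎

The construction has a choice between committing to a risky path and taking it with probability one half. Random data hides which action the expert chose, and a combination lock keeps random data away from the reward at the end of the path.

The expert's traffic along the path is visible, but it has two explanations. Either few expert trajectories reached the choice and all committed, or twice as many reached it and half continued. The preceding layer tells these apart, and a backward algorithm does not look there.

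## 5 Anchored Algorithms

### 5.1 An Algorithm That Subtracts the Random Data

Fix $\delta\in(0,1)$ and set

$$L=\log\frac{18SA}{\delta},\qquad \Lambda=\frac L\zeta,\qquad L_K=\log\frac{4K}\delta,\qquad \tilde n=n+\Lambda,\qquad b=\sqrt{\Lambda\tilde n}.$$

For each candidate $\mu\in\mathcal P$, define the *excess count* $D_\mu$ and the *anchor* $m_\mu$ by

$$D_\mu(s,a)=n(s,a)-\frac{\mu(a\mid s)}{1-\mu(a\mid s)}\big(n(s)-n(s,a)\big),\qquad m_\mu=(D_\mu-23\,b)_+ .$$

Call $\mu$ *admissible* if $m_\mu(s,\cdot)$ has at most one nonzero entry at every state.

For a vector $y$ indexed by pairs, its *flow residual* is

$$\sigma_y(s)=\sum_a y(s,a)-\rho(s)-\sum_z y(z)\hat P(s\mid z).$$

For an admissible $\mu$ and an integer guess $j$ of $M$, let $Y(\mu,j)$ be the set of $y\in[0,1]^{SA}$ such that

$$jy\ge m_\mu,\qquad \sum_a\frac{jy(s,a)-m_\mu(s,a)}{b(s,a)}\le46\ \text{ for all }s,\qquad \|\sigma_y\|_1\le\frac{236\,S\Lambda}{j}.\tag{2}$$

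Finally, let

$$\varepsilon(j)=\frac{S(\Lambda+\log j)}{j}+\sqrt{\frac{L_K}{j}} .$$

**Definition 2.** The *anchored algorithm* maximizes

$$\langle y,\hat r\rangle-2C_0\,\varepsilon(j)$$

over admissible $\mu$, integers $j\in[L_K,N]$, and $y\in Y(\mu,j)$. Here $C_0$ is the absolute constant of Lemma 3. It returns the policy $\pi_y(a\mid s)\propto y(s,a)$, which is arbitrary at states where $y$ vanishes. If nothing is feasible, it returns any policy.

The algorithm solves at most $KN$ linear programs. Within each program it is naïve. Pessimism enters only through one scalar, which penalizes explanations of the data that involve few expert trajectories.

**Theorem 2 (Anchored FDPO suboptimality bound).** *In the setting of Section 3, with probability at least $1-\delta$, the anchored algorithm returns a policy with*

$$\mathrm{SubOpt}\ \le\ 4\,\mathrm{SubOpt}(\pi_E)+C\left(\frac{S\big(\zeta^{-1}\log(18SA/\delta)+\log M\big)}{M}+\sqrt{\frac{\log(4K/\delta)}{M}}\right).$$

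*Proof.* See Appendices A.1–A.4. ∎

Take $G=m=\sqrt M$ in Theorem 1. On that family, every backward algorithm has suboptimality $\Omega(M^{-1/4})$. The anchored algorithm has suboptimality $\tilde O(M^{-1/2})$ without being told $M$.

Theorem 2 extends to infinite classes. Suppose a finite subclass approximates every member within total variation $\delta/N$ at every state. Replacing $\nu$ by its approximation changes the law of the dataset by at most $\delta$. So the bound holds with probability $1-2\delta$, with $K$ the size of the subclass. For example, if $\nu$ is an unknown state-independent distribution with probabilities at most $1-\zeta$, the square-root term is $O(\sqrt{A\log(2N/\delta)/M})$.

### 5.2 Limits for All Algorithms

**Theorem 3 (FDPO lower bounds).** *Each item below describes a family of instances of Section 3 with two actions, $\zeta=1/3$ and an optimal expert. Every algorithm has at least the stated suboptimality, with probability at least $1/7$, on some member.*

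*(a) For $1\le G\le M$, there is a family with $H=1$, $S=G$, $K=2^G$ and $M$ known. The suboptimality is at least $\frac1{46}\sqrt{G/M}$.*

*(b) For $m\ge1$, there is a family with $S=O(\log 2m)$ in which the random data consists of trajectories of the uniform policy, so $K=1$. The learner knows only that $M\in\{m,2m\}$. The suboptimality is at least $1/(384\sqrt M)$.*

*(c) For $2\le S\le M$, there is a family with $H=1$ and no random data. The suboptimality is at least $(S-1)/(16M)$.*

*Proof.* See Appendix A.7. ∎

Unreachable states can be added to any of these families. Fix $\delta<1/7$ and $\zeta\le1/3$, and let $S\le M$ and $2\le K\le2^S$. For optimal experts, Theorems 2 and 3 then determine the minimax suboptimality, in the worst case over horizons and classes of size at most $K$:

$$\tilde\Theta\!\left(\frac SM\right)+\Theta\!\left(\sqrt{\frac{\log K}{M}}\right).$$

At $K=2^S$ this is the familiar coverage rate $\sqrt{S/M}$. For $\log K\le S^2/M$, it is the rate of imitation on clean data, up to a logarithm. Part (b) shows that knowing the random policy exactly does not remove the square-root term when $M$ is unknown.

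## 6 Discussion and Conclusion

Pessimistic dynamic programming remains consistent when random interactions are added to expert data, as Buckman et al. anticipated. Its worst-case sample complexity, however, rises to $\tilde\Omega(S/\epsilon^2)$. When the random policy is sufficiently stochastic and comes from a small known class, most of this increase is avoidable.

**On decomposability.** Appendix B.3 of Buckman et al. suggests that uncertainty which does not decompose over states might give tighter bounds, at the price of losing the usual dynamic programming arguments. Theorems 1 and 2 show that leaving backward computation can gain a factor of $\sqrt S$, up to logarithms, and that the resulting algorithm can run in time polynomial in $S$, $A$, $N$ and $K$. Theorem 1 says nothing about penalties that inspect earlier layers, such as the density penalty in their Appendix C.9.

**Future directions.** Our results concern layered finite-horizon MDPs, independent transitions and deterministic experts. We have not treated the discounted setting. We do not claim that the dependence on $\zeta$, or the factor 4 for an imperfect expert, is optimal. The lower bound in terms of $K$ is for a particular class, and the rate for each individual class remains open.

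## Appendix A: Proofs

A function of the state is viewed as a function of the pair by ignoring the action. We write $\mathrm{Var}\,W(z)$ for the variance of $W(s')$ under $P(\cdot\mid z)$. For every $W$, the definition of $\sigma_y$ gives

$$\langle y,W-\hat PW\rangle=\mathbb E_\rho[W]+\langle\sigma_y,W\rangle.\tag{3}$$

Conditional on the counts, the outcomes at each pair are i.i.d., and they are independent across pairs. Besides Hoeffding's inequality, we use two standard facts.

- A binomial variable $X$ with mean $\lambda$ satisfies $|\sqrt X-\sqrt\lambda|\le\sqrt L$ with probability at least $1-2e^{-L}$ (Okamoto, 1958).
- Consider a martingale with increments bounded by $c$ in absolute value and total conditional variance at most $v$. With probability at least $1-2e^{-x}$, its absolute value is at most $\sqrt{2vx}+2cx/3$ (Freedman, 1975).

### A.1 Feasibility of the Expert

Write $d(s)$ for the expert's probability of visiting $s$. Call $s$ *heavy* if $Md(s)\ge64L$, and *light* otherwise. Let $\bar d$ be the visitation of $\pi_E$ in the hybrid model that uses $\hat P$ at heavy states and $P$ at light states.

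**Lemma 1.** *With probability at least $1-(4SA+2S)e^{-L}$, the true policy $\nu$ is admissible, $\bar d\in Y(\nu,M)$, and*

$$\langle\bar d,g\rangle\le2\,\mathrm{SubOpt}(\pi_E)+118\,SL/M .$$

*Proof.* **Counts.** For $z=(s,a)$, let $n^c(z)=n(s)-n(z)$, and let $\lambda^c(z)$ be its mean. Apply the binomial inequality to every $n(z)$ and $n^c(z)$. This fails with probability at most $4SAe^{-L}$. Otherwise,

$$\lambda\le2\tilde n,\qquad |n-\lambda|\le2\sqrt{L\lambda}+L,\qquad |n^c-\lambda^c|\le2\sqrt{L\lambda^c}+L .$$

Fix $z=(s,a)$, and write $p=\nu(a\mid s)$ and $\omega=p/(1-p)\le1/\zeta$.

If $a=\pi_E(s)$, then $\lambda^c=\psi(s)(1-p)$, so $\omega\lambda^c=\psi(s)p\le\lambda(z)$. Hence $|\omega n^c-\psi(s)p|\le2\sqrt{\Lambda\lambda(z)}+\Lambda$, and

$$|D_\nu(z)-Md(s)|\le4\sqrt{\Lambda\lambda(z)}+2\Lambda\le8b(z).\tag{4}$$

If $a\ne\pi_E(s)$, then $\lambda(z)=\psi(s)p$ and $\lambda^c\ge\psi(s)(1-p)$. Thus $\sqrt{n^c}\ge\sqrt{\psi(s)(1-p)}-\sqrt L$, which gives $\omega n^c\ge\lambda(z)-2\sqrt{\Lambda\lambda(z)}$. It follows that $D_\nu(z)\le8b(z)$ and $m_\nu(z)=0$. In particular, $\nu$ is admissible.

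**Visitation.** Condition on counts that satisfy the bounds above. Every heavy state has $n(s,\pi_E(s))\ge Md(s)/4$.

Fix a target state $s_0$, and let $f(s)$ be the probability that the expert, started at $s$, visits $s_0$. Telescoping over layers gives

$$\bar d(s_0)-d(s_0)=\sum_s\bar d(s)\,[(\hat P-P)f](s,\pi_E(s)),$$

where the sum is over heavy states in layers before that of $s_0$.

Replace each weight $\bar d(s)$ by $\min\{\bar d(s),2d(s)\}$, and reveal the samples layer by layer. Each weight depends only on earlier layers, so the modified sum is a martingale. Its increments are bounded by $8/M$. Its total conditional variance is at most

$$\frac{16}{M}\sum_s d(s)\,\mathrm{Var} f(s,\pi_E(s))\le\frac{16\,d(s_0)}M .$$

The last step is the law of total variance for the indicator of visiting $s_0$. By Freedman's inequality, outside an event of probability $2Se^{-L}$, the modified sum for every $s_0$ has absolute value at most $(6\sqrt{LMd(s_0)}+6L)/M$.

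For heavy $s_0$ this bound is less than $d(s_0)$. Since $\bar d=d$ on layer 1, induction over layers shows that the truncation is never active. Therefore

$$M|\bar d(s)-d(s)|\le6\sqrt{LMd(s)}+6L\le15\,b(s,\pi_E(s)).\tag{5}$$

Moreover, $\bar d\le2d$ on heavy states and $M\bar d\le118L$ on light states.

**Constraints.** By (4) and (5), $|D_\nu-M\bar d|\le23b$ at the expert's pairs. Hence $0\le M\bar d-m_\nu\le46b$ there. Both vectors vanish at all other pairs, which proves the first two constraints in (2).

Only light states contribute to the residual, so $\|\sigma_{\bar d}\|_1\le2\sum_{\text{light}}\bar d(s)\le236\,SL/M$. The bound on $\langle\bar d,g\rangle$ follows by summing over heavy and light states separately. ∎

### A.2 Uniform Transition Error Bound

Let $\alpha_j=S(\Lambda+\log j)/j$. Every $y\in Y(\mu,j)$ satisfies

$$y\in[0,1]^{SA},\qquad \sum_a\frac{y(s,a)}{\tilde n(s,a)}\le\frac{47}j\quad\text{for all }s.\tag{6}$$

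This follows from (2), admissibility, $m_\mu\le n$ and $b\le\tilde n$.

**Lemma 2.** *With probability at least $1-e^{-L}$, for all integers $j\ge1$, all $y$ satisfying (6), and all $W\in[-3/2,3/2]^S$,*

$$\langle y,(P-\hat P)W\rangle\le\tfrac18\langle y,\mathrm{Var}\,W\rangle+C\alpha_j .$$

*Proof.* Condition on the counts and fix $W$. Put

$$B=(P-\hat P)W-\tfrac18\mathrm{Var}\,W,\qquad Z(z)=n(z)B(z).$$

For one sample at $z$, the variable $X=PW(z)-W(s')$ is centered and satisfies $|X|\le3$. Using $e^x\le1+x+x^2$ for $x\le1$, we get $\mathbb Ee^{X/8}\le e^{\mathrm{Var}\,W(z)/64}$. Hence $\mathbb Ee^{Z(z)/8}\le1$.

It follows that $T_s=\max_aZ(s,a)_+$ satisfies $\mathbb Ee^{T_s/8}\le1+A$. The $T_s$ are independent. So with probability at least $1-e^{-x}$,

$$\sum_sT_s\le8S\log(1+A)+8x .$$

Since $B\le3$, we have $\tilde nB\le Z_++3\Lambda$. Together with (6), this gives, for all such $y$ simultaneously,

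$$\langle y,B\rangle\le\frac{47}j\sum_s(T_s+3\Lambda).$$

For each $j$, take a union bound over a grid of functions $W$ with mesh $1/(SAj)$ and at most $(4SAj)^S$ points. Use $x=S\log(4SAj)+\log(2j^2)+L$. The failure probabilities sum over $j$ to at most $e^{-L}$.

Rounding $W$ to the grid changes each $B(z)$ by at most $C/(SAj)$, and so changes $\langle y,B\rangle$ by at most $C/j$. ∎

### A.3 Anchored Evaluation Error Bound

**Lemma 3.** *There is an absolute constant $C_0$ such that the following holds with probability at least $1-(2SA+1)e^{-L}-2Ke^{-L_K}$. For every admissible $\mu$, every integer $j\ge L_K$ and every $y\in Y(\mu,j)$,*

$$\big|\langle y,\hat r\rangle-J^*+\langle y,g\rangle\big|\le C_0\,\varepsilon(j),\tag{7}$$

$$\mathrm{SubOpt}(\pi_y)\le2\langle y,g\rangle+C_0\,\varepsilon(j).\tag{8}$$

*Proof.* Let $e=\hat r+\hat PV^*-Q^*$. Let $v(z)$ be the variance at $z$ of the reward plus $V^*(s')$, a variable that lies in $[0,1]$. We work on the event of Lemma 2 and two further events.

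First, by Hoeffding's inequality, $|e|\le\min\{1,\sqrt{L/(2n)}\}\le\sqrt2\,\Lambda/b$ at every pair. This fails with probability at most $2SAe^{-L}$.

Second, each anchor is a function of the counts and satisfies $0\le m_\mu\le n$. Conditional on the counts, $\langle m_\mu,e\rangle$ is therefore a sum of independent centered terms bounded by one, with total variance at most $\langle m_\mu,v\rangle$. Outside an event of probability $2Ke^{-L_K}$,

$$|\langle m_\mu,e\rangle|\le\sqrt{2L_K\langle m_\mu,v\rangle}+L_K\qquad\text{for all }\mu\in\mathcal P.\tag{9}$$

**Total variance.** Let $\phi(x)=x-x^2/4$ and $W=\phi(V^*)$. On $[0,1]$ we have $1/2\le\phi'\le1$. Since $V^*\ge r+PV^*$,

$$W\ge\phi(PV^*)+\tfrac12r=PW+\tfrac14\mathrm{Var}\,V^*+\tfrac12r .$$

Sum against $y$, and use (3) and Lemma 2 for $-W$. Since $\mathrm{Var}\,W\le\mathrm{Var}\,V^*$, we obtain

$$\langle y,\tfrac14\mathrm{Var}\,V^*+\tfrac12r\rangle\le1+\|\sigma_y\|_1+\tfrac18\langle y,\mathrm{Var}\,V^*\rangle+C\alpha_j .$$

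A reward in $[0,1]$ has variance at most its mean, so $v\le2r+2\,\mathrm{Var}\,V^*$. We conclude that $\langle y,v\rangle\le C(1+\alpha_j)$.

**Proof of (7).** Apply (3) with $W=V^*$:

$$\langle y,\hat r\rangle-J^*+\langle y,g\rangle=\langle\sigma_y,V^*\rangle+\langle y-m_\mu/j,\,e\rangle+\langle m_\mu,e\rangle/j .$$

By (2) and the bound on $|e|$, the first two terms have absolute value at most $CS\Lambda/j$.

For the third, $m_\mu\le jy$ gives $\langle m_\mu,v\rangle\le Cj(1+\alpha_j)$. By (9), its absolute value is at most

$$C\sqrt{(L_K/j)(1+\alpha_j)}+L_K/j\le C\varepsilon(j),$$

where we used $L_K\le j$.

**Proof of (8).** Let $U=V^*-V^{\pi_y}$, which takes values in $[0,1]$. Then

$$U(s)=\sum_a\pi_y(a\mid s)\,(g+PU)(s,a),\qquad 0\le PU\le g+PU\le1 .$$

Now let $\phi(x)=x+x^2/2$ and $W=\phi(U)$. This $\phi$ is convex and 2-Lipschitz on $[0,1]$. Also $\phi(PU)=PW-\frac12\mathrm{Var}\,U$ and $\mathrm{Var}\,W\le4\,\mathrm{Var}\,U$. Jensen's inequality gives

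$$W(s)\le\sum_a\pi_y(a\mid s)\big(2g+PW-\tfrac18\mathrm{Var}\,W\big)(s,a).$$

Multiply by $\sum_ay(s,a)$ and sum over $s$. Using (3),

$$\mathbb E_\rho[U]\le\mathbb E_\rho[W]\le2\langle y,g\rangle+\big\langle y,(P-\hat P)W-\tfrac18\mathrm{Var}\,W\big\rangle+\tfrac32\|\sigma_y\|_1 .$$

Lemma 2 is uniform in $W$, so it applies to this data-dependent choice. Together with (2), it bounds the last two terms by $C\alpha_j$. ∎

### A.4 Proof of Theorem 2

If $M<L_K$, the bound is trivial, so assume $M\ge L_K$. Lemmas 1 and 3 hold together with probability at least $1-9SAe^{-L}-2Ke^{-L_K}=1-\delta$.

Since $M\le N$, the triple $(\nu,M,\bar d)$ is feasible. Let $(\hat\mu,\hat\jmath,\hat y)$ be the maximizer. Comparing the two objective values and applying (7) to each gives

$$\langle\hat y,g\rangle+C_0\varepsilon(\hat\jmath)\le\langle\bar d,g\rangle+3C_0\varepsilon(M).$$

By (8), $\mathrm{SubOpt}(\pi_{\hat y})$ is at most twice the left-hand side. Lemma 1 then bounds it by $4\,\mathrm{SubOpt}(\pi_E)+C\varepsilon(M)$. ∎

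### A.5 Tools for the Lower Bounds

Write $h^2(p,q)=\sum(\sqrt p-\sqrt q)^2$. Consider two instances with the same $N$ and expected counts $\lambda,\lambda'$. Let $h_z^2$ be the distance between their outcome distributions at $z$. Then $N$ times the distance between the laws of one transition equals

$$\mathcal I=\sum_z\Big[(\sqrt{\lambda(z)}-\sqrt{\lambda'(z)})^2+\sqrt{\lambda(z)\lambda'(z)}\;h_z^2\Big].\tag{10}$$

The two datasets are within total variation $\sqrt{\mathcal I}$. We also use

$$(\sqrt\lambda-\sqrt{\lambda'})^2\le\frac{(\lambda-\lambda')^2}{4\min(\lambda,\lambda')},\qquad h^2\big(\mathrm{Ber}(\tfrac12+\Delta),\mathrm{Ber}(\tfrac12-\Delta)\big)\le8\Delta^2 .$$

The next lemma is Assouad's method (Tsybakov, 2009).

**Lemma 4.** *Consider instances indexed by $\theta\in\{\pm1\}^G$, in which the correct action at a state $x_i$ is 1 if $\theta_i=+1$ and 2 otherwise. Suppose the decisions at these states are based on observations whose laws are within total variation $1/2$ whenever the indices differ in one coordinate. Let $w_i$ be the probability that the returned policy assigns to the wrong action at $x_i$, and let $\bar w$ be the average of the $w_i$. Then for some $\theta$, $\Pr(\bar w\ge1/8)\ge1/7$.*

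*Proof.* If $\theta,\theta'$ differ only at $i$, then $\mathbb E_\theta w_i+\mathbb E_{\theta'}w_i\ge1/2$. Averaging over $i$ and $\theta$, some $\theta$ has $\mathbb E_\theta\bar w\ge1/4$. Since $\bar w\le1$, the claim follows. ∎

**The gadget.** Every layer $h\ge2$ has a shared null state $o_h$. It pays nothing and leads to the next null state, or to $\bot$ from the last layer. A gadget with sign $\theta$ consists of a decision state $x$ followed by a chain $c_1,\dots,c_\ell$ that ends in the last layer.

- At $x$, action 1 leads to $c_1$. Action 2 pays $1/8$ and leads to $c_1$ or to the null state, each with probability $1/2$.
- At $c_i$ with $i<\ell$, action 1 leads to $c_{i+1}$ and action 2 leads to the null state.
- At $c_\ell$, action 1 pays $1/2$ with probability $1/2+\theta\Delta$.

All other rewards are zero. We have

$$Q^*(x,1)=\tfrac14+\tfrac{\theta\Delta}2,\qquad Q^*(x,2)=\tfrac14+\tfrac{\theta\Delta}4 .$$

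So action 1 is optimal at $x$ exactly when $\theta=+1$, and the gap is $\Delta/4$. The expert takes the optimal action at $x$ and action 1 everywhere else.

### A.6 Proof of Theorem 1

Set $\ell=\lceil\log_2(18m)\rceil$ and $\Delta=1/(8\sqrt m)$. Use $G$ gadgets with signs $\theta_1,\dots,\theta_G$, whose decision states $x_i$ lie in layer 2.

Layer 1 consists of $G$ gates, and $\rho$ is uniform on them. At gate $i$, action 1 pays $3/8$ and action 2 pays nothing. If $\theta_i=+1$, action 1 reaches $x_i$ with probability $1/2$ and otherwise reaches $o_2$, while action 2 reaches $x_i$ surely. If $\theta_i=-1$, these two transition laws are exchanged.

Since $V^*(x_i)<3/8$, action 1 is optimal at each gate. Total rewards are at most one, $H=\ell+2$, and $S\le2GH$.

The uniform policy reaches $x_i$ with probability $3/(4G)$ under either sign. Its entire visitation is therefore independent of $\theta$. The expected counts after layer 1 are as follows, where the expert columns show the contribution of gadget $i$.

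| Pair | Expert, $\theta_i=+1$ | Expert, $\theta_i=-1$ | Random data |
|---|---|---|---|
| $(x_i,1)$ | $m/2$ | $0$ | $6m^2$ |
| $(x_i,2)$ | $0$ | $m$ | $6m^2$ |
| $(o_2,1)$ | $m/2$ | $0$ | $2Gm^2$ |
| $(c_\ell,1)$ | $m/2$ | $m/2$ | $9m^22^{-\ell}\le m/2$ |

At the other chain states, and at null states after layer 2, the expert's contribution is $m/2$ under either sign.

Replace every transition from layer 1 by a blank symbol, which has probability $1/H$ in every instance. A backward algorithm's decisions at the $x_i$ depend only on this censored dataset.

Flipping $\theta_i$ changes the expected counts in the first three rows of the table and the reward law in the fourth. Nothing else in the censored data changes. So (10), summed over the uncensored pairs, gives

$$\mathcal I\le\frac1{96}+\frac4{96}+\frac3{96}+8m\Delta^2=\frac5{24}<\frac14 .$$

Lemma 4 applies. Every policy reaches $x_i$ with probability at least $1/(2G)$, so $\mathrm{SubOpt}\ge\Delta\bar w/8$. With probability at least $1/7$, on some instance, this is at least $\Delta/64=\sqrt{G/M}/512$. ∎

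### A.7 Proof of Theorem 3

**(a)** Take $H=1$ and $G$ equally likely states $x_i$. The correct action at $x_i$ has Bernoulli reward with mean $1/2+\Delta$, and the other has mean $1/2-\Delta$. Set $\Delta=\sqrt{G/(128M)}$.

Let $\nu_\theta$ take the correct action with probability $1/3$, and let $\mathcal P=\{\nu_\theta\}_\theta$. Add $R=3M$ trajectories of $\nu_\theta$ to the expert's data. Every pair now has expected count $2M/G$, whatever $\theta$ is.

Flipping one sign gives $\mathcal I\le2(2M/G)\cdot8\Delta^2=1/4$. Since $\mathrm{SubOpt}=2\Delta\bar w$, Lemma 4 gives the bound $\Delta/4\ge\sqrt{G/M}/46$.

**(b)** Use one gadget and start at $x$, so $H=\ell+1$ and $S=2\ell+1$. Let $\ell$ be the least positive integer with $2^\ell\ge520(\ell+1)m$. Set $T=2^\ell m$ and $\Delta=1/(12\sqrt m)$.

Take $M=m$ if $\theta=+1$ and $M=2m$ if $\theta=-1$. Add $R=T-M\ge T/2$ uniform trajectories. Both instances have $N=HT$.

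Let $u$ be the visitation of the uniform policy, which is the same in both instances. The expert contributes $m$ at each $(c_i,1)$ in both. Hence $\lambda_+-\lambda_-=\xi+mu$, where $|\xi|\le2m$ and $\xi$ is supported on $(x,1)$, $(x,2)$ and the pairs $(o_h,1)$. There are $H+1$ such pairs, and $u\ge1/8$ on each.

Since $\lambda_\pm\ge Tu/2$ and $\sum_zu(z)=H$,

$$\sum_z(\sqrt{\lambda_+}-\sqrt{\lambda_-})^2\le\frac1T\Big(\sum_z\frac{\xi(z)^2}{u(z)}+m^2H\Big)\le\frac{65Hm^2}T\le\frac18 .$$

The outcome laws differ only at $(c_\ell,1)$, where $\lambda_\pm\le m+2^{-\ell}T=2m$. This pair adds at most $16m\Delta^2=1/9$ to (10). So $\mathcal I<1/4$.

Lemma 4 with $G=1$ gives suboptimality at least $\Delta/32\ge1/(384\sqrt M)$.

**(c)** This is the usual missing-mass argument. Take $H=1$ and $N=M$. Give each of $S-1$ states $x_i$ initial probability $1/(2M)$, and put the remaining mass on a state with no reward. The correct action at $x_i$ pays one, and the other pays zero.

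Flipping $\theta_i$ affects the dataset only if $x_i$ is sampled, which has probability at most $1/2$. Since $\mathrm{SubOpt}=(S-1)\bar w/(2M)$, Lemma 4 completes the proof. ∎

## Appendix B: Related Work

**Pessimism under coverage.** The closest work is Rashidinejad et al. (2021). They measure data quality by a single-policy coverage coefficient $C^*$, and show that lower confidence bounds attain the $1/N$ rate when $C^*$ is very close to one. Their lower bounds have order $\sqrt{SC^*/N}$, ignoring horizon factors, once $C^*$ is bounded away from one. Jin et al. (2021), Xie et al. (2021) and Li et al. (2024) give further guarantees for pessimistic dynamic programming, and Kumar et al. (2022) compare it with imitation. In our model $C^*$ can be arbitrarily large. The improvement in Theorem 2 comes from the structure in (1), which a coverage coefficient does not record. Theorem 3(a) is the standard coverage construction, realized with a class of size $2^G$.

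**Imitation learning.** The $S/M$ rate and the argument in Theorem 3(c) follow Rajaraman et al. (2020). Li et al. (2023) study mixtures of expert and non-expert trajectories, and show that cloning the union can leave a gap that does not vanish. Their remedy, like that of Kim et al. (2022), uses a labeled expert dataset. Sriraman et al. (2026) study reward-free imitation of an expert whose individual actions are corrupted. We observe rewards and have no labels, and our corruption is a mixture of visitation distributions.

**Limits of value-based pessimism.** Liu et al. (2026) show that the usual value-centric pessimism can be suboptimal under $Q^*$ approximation. Theorem 1 is tabular and applies to every backward rule.

**Techniques.** Optimizing over visitations goes back to Manne (1960), and was used for offline RL by Zhan et al. (2022). Cancelling the error shared with a reference policy is the idea behind robust baseline regret (Petrik et al., 2016) and relative pessimism (Cheng et al., 2022). Here the reference is unobserved, and is reconstructed from the counts once for each candidate random policy. The variance calculations in Lemma 3 are forms of the total-variance argument of Azar et al. (2013). The chain in our gadget is a standard combination lock.
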